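\documentclass[aps,prx,onecolumn,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Limits on Mode Condensation in Recurrent Neural Networks\\ with Extensively Many Gaussian Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mean-field theory of random-mode networks, whose couplings are sums of $M\approx\alpha N$ rank-one components, assumes that no mode condenses: activity must have overlap of order $N^{-1/2}$ with each. Strong correlations between left and right modes have been expected to break this assumption. Here, we ask which Gaussian modes can condense under any dynamics at all. We first prove a theorem of Mermin--Wagner type. Suppose that the strengths $D>0$ and correlations $\rho$ follow Lipschitz profiles, with $|\rho|<1$ or $\rho\equiv1$. Then every unit vector computed from the coupling matrix has sub-Gaussian overlap of order $N^{-1/2}$ with every mode. An uncued network with a bounded Lipschitz nonlinearity therefore needs exponential time to condense. We then add one mode with its own parameters, taking all $|\rho|<1$, and bound its overlap with any function of the couplings. For a noisy network with a vanishing cue, run for a time short compared with $N$ times the noise variance, we show that the mean-squared overlap is asymptotically at most $\max(1-K,0)$, where $K=\alpha\langle D^2/(D_0\rho_0-D\rho)^2\rangle$, for every bounded Lipschitz nonlinearity. When $D_0\rho_0$ is positive and exceeds all other $D\rho$, this bound is attained, transiently and at small amplitude.
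\end{abstract}

\maketitle

\section{Introduction}

A recurrent network can use a component of its connectivity by aligning its activity with it. In the terminology of Amit \textit{et al.}~\cite{ags}, the component is then \emph{condensed}. Condensation underlies recall in associative memories, the latent dynamics of low-rank networks~\cite{mo}, and task selection in networks that store many computations~\cite{multi}.

Clark \textit{et al.}~\cite{clark} introduced the random-mode model, in which the couplings are a sum of extensively many Gaussian rank-one components. Motivated by the \textit{Drosophila} connectome, they gave each component a strength and a correlation between its left and right modes, and let both vary smoothly across components. Their dynamical mean-field theory (DMFT) assumes that no mode condenses, and they remark that strong positive correlations invalidate this assumption. The remark is natural, since at finite rank such correlations are what causes condensation. We show that with their smooth profiles it does not happen, and we determine how far a mode must stand out from the rest before it can.

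\subsection{Relating condensation to inference}

Earlier results concern short times or identical modes. DMFT predicts that uncondensed patterns stay uncondensed over times of order one~\cite{transient}. This does not exclude exponential growth from $N^{-1/2}$ over a time of order $\log N$. For the Hopfield model with extensively many Gaussian patterns of equal strength, replica calculations find no retrieval phase~\cite{barra}, and the free energy is now known rigorously~\cite{camilli}. That model has an exact rotational symmetry among its patterns, studied at finite rank in Ref.~\cite{ben}. Unequal strengths destroy the symmetry and favor some modes over others.

Our starting point is that a network has access only to the sum of its components. It can condense onto a mode only if that mode can be inferred from the coupling matrix. Related inference problems have been studied in several settings. Local laws control the eigenvectors of sample covariance matrices, up to factors $N^\epsilon$~\cite{ky}, and the overlap of a spike with the top singular vector is known~\cite{bgn}. These results concern particular estimators. Limits on all estimators have been computed by the replica method for symmetric or bi-rotationally invariant noise~\cite{bcms,chen}, and proved for correlated spikes in independent Gaussian noise~\cite{du}. Here the ``noise'' consists of the other modes, and with left-right correlations it is neither symmetric nor bi-rotationally invariant.

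This paper makes three contributions.
\begin{enumerate}
\item \emph{Modes in a continuum do not condense} (Sec.~\ref{sec:cont}). For Lipschitz profiles, we bound the overlap of any mode with any function of the couplings. The bound holds at finite $N$ and has the optimal order, including in its tails.
\item \emph{A bound for an isolated mode} (Sec.~\ref{sec:all}). It also covers every function of the couplings, and it gives an explicit region of parameters in which the mode cannot be inferred.
\item \emph{A threshold for noisy dynamics} (Sec.~\ref{sec:dyn}). Over times short compared with $N$ times the noise variance, one number $K$ limits condensation for all bounded Lipschitz nonlinearities. For a leading mode, the limit is attained.
\end{enumerate}
The three upper bounds come from an identity given in Sec.~\ref{sec:ward}. The appendices contain the proofs.

\section{Network model and overlaps}

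\subsection{Random-mode model}

The couplings among $N$ neurons are
\begin{equation}
J=\sum_a D_a\,\ell_a r_a^T .
\label{eq:J}
\end{equation}
The pairs $(\ell_{ai},r_{ai})$ are independent across modes $a$ and neurons $i$. Each is centered Gaussian, with variances $1/N$ and correlation $\rho_a$. The numbers $D_a>0$ and $\rho_a$ are deterministic, and we write $\lambda_a=D_a\rho_a$. The network obeys
\begin{equation}
dx=[-x+J\phi(x)+I(t)]\,dt+\nu\,dW,
\label{eq:dyn}
\end{equation}
where $\phi$ acts on each neuron, is Lipschitz, and satisfies $|\phi|\le1$, and $W$ is a standard Brownian motion. Reference~\cite{clark} takes $\nu=0$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\E$ for the expectation over all randomness, and $\avg{\cdot}$ for the limiting average over the pairs $(D_a,\rho_a)$. Constants $c,C>0$ do not depend on $N$.

\subsection{Mode-blind states}

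A random object is \emph{mode blind} if it is a measurable function of $J$ and of randomness independent of the modes. If the initial state and input are mode blind, so is the whole trajectory. Other examples are principal components of activity, singular vectors of $J$, and the fixed point with the largest basin. A cue built from $\ell_a$ is not mode blind. A unit vector $y$ is condensed onto mode $a$ if $y\cdot\ell_a$ or $y\cdot r_a$ is of order one.

\subsection{Transformations that preserve the couplings}
\label{sec:ward}

Many sets of modes give the same $J$. For example, one can rotate $\sqrt{D_a}\,\ell_a$ into $\sqrt{D_b}\,\ell_b$ and $\sqrt{D_a}\,r_a$ into $\sqrt{D_b}\,r_b$ by a common angle. This changes the probability density of the modes but leaves every mode-blind object fixed. Each such transformation gives a Ward identity.

\begin{lemma}\label{lem:ward}
Let $X$ be a nondegenerate centered Gaussian vector with density proportional to $e^{-H}$, and let $\V$ be a linear vector field of zero divergence. Let $F$ be a polynomial in $X$ whose coefficients are square-integrable functions invariant under the flow of $\V$. They may also depend on independent randomness. Then
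\begin{equation}
\E[\V F]=\E[F\,\V H],
\label{eq:ward}
\end{equation}
where $\V$ treats the coefficients as constants.
\end{lemma}

\begin{proof}
Condition on the independent randomness. The flow $g_s$ preserves volume, so $\int(Fe^{-H})\circ g_s\,dX$ does not depend on $s$. Differentiate at $s=0$. For small $s$, the derivative of the integrand is bounded by a finite sum of terms $|\text{coefficient}|\times\text{polynomial}\times e^{-3H/4}$. These are integrable by Cauchy--Schwarz.
\end{proof}

No regularity of the coefficients is required. This is why chaos and long times cause no difficulty.

\section{Modes in a continuum}
\label{sec:cont}

\subsection{Absence of condensation}

We state the first result for a larger class of couplings,
\begin{equation}
J=\sum_a X_a\Lambda X_a^T .
\label{eq:block}
\end{equation}
Here $\Lambda$ is a fixed $d\times d$ matrix, and the $X_a$ are independent $N\times d$ matrices with i.i.d.\ $\mathcal N(0,C_a/N)$ rows. Equation~\eqref{eq:J} corresponds to $d=2$, $X_a=\sqrt{D_a}(\ell_a,r_a)$, and $\Lambda=e_1e_2^T$. The Hopfield case $\rho\equiv1$ corresponds to $d=1$.

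Call mode $a$ \emph{$\kappa$-embedded} if at least $N/\kappa$ other modes can be listed as $b_1,b_2,\dots$ so that
\begin{equation}
\|C_{b_j}-C_a\|\le\kappa j/N,
\label{eq:embed}
\end{equation}
and the eigenvalues of $C_a$ and of each $C_{b_j}$ lie in $[1/\kappa,\kappa]$. Nothing is required of the parameters of the remaining modes.

\begin{theorem}\label{thm:cont}
There is $c=c(\kappa,d)>0$ such that, for every $N$, every $\kappa$-embedded mode $a$, and every mode-blind $y$ with $|y|\le1$,
\begin{equation}
\E\exp\!\big(cN|X_a^Ty|^2\big)\le2 .
\end{equation}
\end{theorem}

A unit vector chosen without looking at $J$ has a Gaussian overlap with variance of order $1/N$. Complete knowledge of the couplings thus improves on a blind guess by at most a constant factor.

\begin{corollary}\label{cor}
In Eq.~\eqref{eq:J}, take $M$ modes with $M/N\to\alpha\in(0,\infty)$, $D_a=D(a/M)$, and $\rho_a=\rho(a/M)$. Assume that $D$ and $\rho$ are Lipschitz on $[0,1]$, that $D>0$, and that either $|\rho|<1$ or $\rho\equiv1$.

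(a) For any sequence $y_1,y_2,\dots$ of mode-blind vectors of norm at most one, with probability $1-\mathcal O(N^{-2})$,
\begin{equation}
\max_a\big(|\ell_a\cdot y_j|+|r_a\cdot y_j|\big)\le C\sqrt{\frac{\log(Nj)}{N}}\qquad\text{for all }j\ge1 .
\end{equation}

(b) Let $\nu=0$, fix $\phi$, and let $x(0)$ and $I(t)$ be mode blind with norms at most a fixed multiple of $\sqrt N$. With probability $1-\mathcal O(N^{-2})$,
\begin{equation}
\max_a\frac{|r_a\cdot\phi(x(t))|}{\sqrt N}\le C\sqrt{\frac{\log(N+t)}{N}}\qquad\text{for all }t\ge0 .
\end{equation}
The same holds with $\ell_a$ in place of $r_a$, or $x$ in place of $\phi(x)$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:cont}.

\subsection{Interpreting the result}

The mechanism is the one behind the Mermin--Wagner and Hohenberg theorems~\cite{mw,hoh}, and Eq.~\eqref{eq:ward} plays the role of the classical Bogoliubov identity~\cite{mermin}. Rotating a mode into another with similar parameters costs little probability. A large overlap with one mode therefore forces sizable overlaps with its neighbors, and a continuum contains more neighbors than a unit vector can accommodate. To reach the scale $N^{-1/2}$, we apply the identity to its own error term about $\log N$ times, using ever closer neighbors.

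The corollary covers the exponential strengths and sigmoidal correlations of Ref.~\cite{clark}, for every value of their overlap parameter and coupling strength. It includes the strongest mode, at the edge of the profile. No overlap of order one appears before a time exponential in $N$.

Part (a) also constrains cued recall. Rank the stable fixed points by any measurable rule that sees only $J$, such as basin size. With high probability, a fixed point whose direction has overlap $\epsilon$ with some mode has rank at least $e^{c\epsilon^2N}/N$. If a memory exists, exponentially many other fixed points outrank it.

Finally, apply (a) to the singular vectors of $J$. Each has overlap $\mathcal O(\sqrt{\log N/N})$ with every mode. Reference~\cite{clark} relates modes to singular vectors when the effective rank is small. At any fixed effective rank, this correspondence fails for individual vectors as $N\to\infty$.

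\section{An isolated mode}

We now add a mode $0$ with fixed $D_0>0$ and $|\rho_0|<1$ to a background of modes $b=1,\dots,M$. Throughout this section $M/N\to\alpha\in(0,\infty)$. The pairs $(D_b,\rho_b)$ lie in a fixed compact subset of $(0,\infty)\times(-1,1)$, and their empirical distribution converges.

\subsection{A bound valid at any time}
\label{sec:all}

The natural variables are
\begin{equation}
s_{a,\pm}=D_a(1\pm\rho_a),\qquad z_{a,\pm}=\frac{\ell_a\pm r_a}{\sqrt{2(1\pm\rho_a)}} .
\end{equation}
The vectors $z_{a,\pm}$ are independent, with i.i.d.\ $\mathcal N(0,1/N)$ entries. Let $\sigma,\tau,\pi$ denote signs, with $\pi\tau$ their product. For positive $q=(q_+,q_-)$, define
\begin{equation}
\Gamma_\pi=\sum_\tau q_\tau\frac{(s_{\pi\tau}-\pi s_{0,\tau})^2}{s_{\pi\tau}\,s_{0,\tau}},
\qquad
\Phi_\sigma(q)=\frac{\alpha q_\sigma}{s_{0,\sigma}}\sum_\pi\avg{\frac{s_{\pi\sigma}}{\Gamma_\pi}}\in(0,\infty],
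\label{eq:Phi}
\end{equation}
where $s_\pm=D(1\pm\rho)$ refers to the background mode being averaged over. Note that $\Phi_\sigma$ depends on $q$ only through $q_+/q_-$.

\begin{theorem}\label{thm:all}
If $q_\sigma+\Phi_\sigma(q)\ge1$ for both signs, then every sequence of mode-blind vectors with $|y|\le1$ satisfies
\begin{equation}
\limsup_{N\to\infty}\E(y\cdot z_{0,\sigma})^2\le q_\sigma,\qquad\sigma=\pm .
\end{equation}
In particular, if $\Phi_+(q)\ge1$ and $\Phi_-(q)\ge1$ for some $q$, then $y\cdot\ell_0$ and $y\cdot r_0$ vanish in mean square.
\end{theorem}

The second statement follows from the first by scaling $q$ to zero. To prove the first, we use Eq.~\eqref{eq:ward} repeatedly to replace $z_{0,\sigma}$ by a shorter vector that has the same correlation with $y$. This vector is a sum over chains of distinct background modes (Appendices~\ref{app:chain} and~\ref{app:all}). Self-avoiding walks were used to build estimators by Hopkins and Steurer~\cite{hs}, and short dual vectors were used to bound low-degree polynomial estimators by Sohn and Wein~\cite{sw}. The Ward identity lets us apply these ideas to estimators of any complexity.

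\subsection{Threshold for noisy dynamics}
\label{sec:dyn}

An arbitrary function of $J$ can use $J^T$, whereas a network only applies $J$ to its own state. This restriction is known to matter in numerical linear algebra~\cite{hht}, and here it gives a simple threshold. Define
\begin{equation}
K=\alpha\avg{\frac{D^2}{(\lambda_0-\lambda)^2}}\in(0,\infty].
\label{eq:K}
\end{equation}
As is usual in studies of symmetry breaking, we allow a vanishing bias. We take
\begin{equation}
x(0)=\chi\sqrt N\,(\xi+\varepsilon\ell_0),
\end{equation}
where $\xi$ is an independent vector with i.i.d.\ $\mathcal N(0,1/N)$ entries, $\chi$ is an amplitude, and $\varepsilon$ is the strength of the cue. The input $I(t)$ is deterministic and bounded. All of $\phi,I,\chi,\varepsilon,\nu$, and the duration $T$ may depend on $N$, subject to $\nu>0$ and
\begin{equation}
\varepsilon\to0,\qquad \frac{T}{\nu^2N}\to0 .
\label{eq:regime}
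\end{equation}

\begin{theorem}\label{thm:dyn}
(a) Assume Eq.~\eqref{eq:regime}, and let $y$ be any measurable function of the trajectory on $[0,T]$ with $|y|\le1$. Then
\begin{equation}
\limsup_{N\to\infty}\E(y\cdot\ell_0)^2\le\max(1-K,0),
\end{equation}
and $y\cdot(r_0-\rho_0\ell_0)$ vanishes in mean square.

(b) Suppose that $K<1$ and $\lambda_0>\lambda_{\max}:=\max(0,\sup_{N,\,b\ge1}\lambda_b)$. Take $\phi(x)=\operatorname{erf}(\sqrt\pi x/2)$ and $I=0$. Then there are $\chi,\varepsilon,\nu,T$ satisfying Eq.~\eqref{eq:regime} for which $y=x(T)/|x(T)|$ has $\E(y\cdot\ell_0)^2\to1-K$.
\end{theorem}

The proofs are in Appendices~\ref{app:dyn} and~\ref{app:attain}. The condensation in (b) is a transient that starts from a small amplitude $\chi$.

The number $K$ has a heuristic reading in the DMFT of Ref.~\cite{clark}. A static condensate requires the response $S$ to satisfy $\lambda_0S=1$. The background then amplifies static fluctuations with loop gain $\alpha\langle D^2S^2/(1-\lambda S)^2\rangle=K$. Part (a) shows that this gain limits the overlap without any mean-field or stationarity assumption.

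\subsection{Limiting cases}

\emph{A homogeneous background.} Let all modes share a correlation $\rho\in(0,1)$, with $D_b=1$ and $D_0>1$. Keeping only the term $\pi=+$ in Eq.~\eqref{eq:Phi}, with $q_+=q_-$, gives $\Phi_\pm\ge\alpha/[2(D_0-1)^2]$. Hence no function of $J$ finds the mode if $D_0-1\le\sqrt{\alpha/2}$. In the regime of Eq.~\eqref{eq:regime}, some network finds it if and only if $D_0-1>\sqrt\alpha/\rho$. At finite rank, any advantage in strength singles out a mode. At extensive rank, the advantage must be of order $\sqrt\alpha$.

\emph{An uncorrelated background.} If $\rho_b=0$ for all $b$, then $K=g_{\rm eff}^2/\lambda_0^2$ with $g_{\rm eff}^2=\alpha\langle D^2\rangle$. The condition $K<1$ is the outlier condition known for an i.i.d.\ background~\cite{mo}, and it does not depend on the effective rank. If also $\rho_0=0$, then $K=\infty$, so no fixed strength suffices in this regime. Theorem~\ref{thm:all} then gives the bound $\max(1-\Phi,0)$, with
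\begin{equation}
\Phi=\alpha\avg{\frac{D^2(D_0^2+D^2)}{(D_0^2-D^2)^2}} .
\end{equation}
As the background strengths shrink at fixed $g_{\rm eff}$, this tends to $\max(1-g_{\rm eff}^2/D_0^2,0)$, the squared overlap of the top singular vector in i.i.d.\ noise~\cite{bgn}.

\section{Discussion}

\subsection{Scope of the mean-field theory}

Corollary~\ref{cor} establishes the no-condensation assumption of Ref.~\cite{clark} for Lipschitz profiles. It does not establish the other assumptions of that theory, such as stationarity, which may fail when correlations are strong. Its constants also depend on the profile, so a network of modest size and small effective rank may still appear condensed.

\subsection{The role of Gaussianity}

Rotations among modes are cheap only because the modes are Gaussian. With binary patterns at small load and low temperature, the Hopfield Gibbs measure concentrates near the patterns~\cite{bg}. A Gibbs sample is mode blind, so Theorem~\ref{thm:cont} fails in that model. These examples suggest three ways for a circuit to single out a component: give it non-Gaussian structure, move its parameters a finite distance from the continuum, or supply an input that carries the mode.

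\subsection{Open questions}

We do not claim that Theorem~\ref{thm:all} is sharp for general correlations. Some modes can be inferred from $J$ although $K\ge1$, and we do not know whether Eq.~\eqref{eq:dyn} finds them after times of order $N$. Theorem~\ref{thm:dyn}(b) also leaves open when a given nonlinearity sustains a condensate at finite amplitude.

\section{Conclusion}

In a Gaussian network of extensive rank, a mode can condense only if its parameters set it apart from the other modes. Treating condensation as inference from the couplings makes this requirement quantitative, and gives bounds that hold without solving the dynamics.

\appendix

\section{Proof for modes in a continuum}
\label{app:cont}

Call the embedded mode $0$. In the proof of Theorem~\ref{thm:cont}, constants depend only on $\kappa$ and $d$. Write $[U]_p=(\E|U|^p)^{1/p}$, using the Euclidean norm for vectors and the operator norm for matrices. For a set $S$ of modes, let $X_S$ be the concatenation of the $X_b$ with $b\in S$. It suffices to show
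\begin{equation}
[X_0^Ty]_{2p}\le C\sqrt{p/N}\qquad\text{for all integers }p\ge1,
\label{eq:mom}
\end{equation}
since expanding the exponential then gives the theorem. We use the standard bound $[G]_p\le C(\sqrt n+\sqrt{n'}+\sqrt p)$ for an $n\times n'$ standard Gaussian matrix $G$~\cite{ver}.

\subsection{One step}

Let $S$ be a nonempty subset of the listed modes $b_j$. Let $Y$ be a vector with finite moments that is a function of $J$, the independent randomness, and the modes outside $S\cup\{0\}$. For $b\in S$, the rotation $\V X_0=X_b$, $\V X_b=-X_0$ preserves $J$ and $Y$. It satisfies
\[
\V H=N\sum_{\tau=1}^d(X_0e_\tau)\cdot(X_b\Delta_be_\tau),\qquad\Delta_b=C_0^{-1}-C_b^{-1}.
\]
Fix a column $\sigma$ and set $m=Y\cdot X_0e_\sigma$. Apply Lemma~\ref{lem:ward} to $F=m^{2p-1}(Y\cdot X_be_\sigma)$, conditionally on the other modes, and average over $b\in S$:
\[
\E m^{2p}=\frac{2p-1}{|S|}\,\E\Big[m^{2p-2}\sum_{b\in S}(Y\cdot X_be_\sigma)^2\Big]-\sum_\tau\E\big[m^{2p-1}\,Y_\tau\cdot X_0e_\tau\big].
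\]
Here $Y_\tau=X_SGX_S^TY$, and $G$ is block diagonal with blocks $(N/|S|)\Delta_be_\tau e_\sigma^T$. We apply H\"older's inequality and use that $u^2\le A^2+uB$ implies $u\le A+B$ for nonnegative numbers. This gives
\begin{equation}
[Y\cdot X_0e_\sigma]_{2p}\le\sqrt{\frac{2p}{|S|}}\,[X_S^TY]_{2p}+\sum_\tau[Y_\tau\cdot X_0e_\tau]_{2p}.
\label{eq:step}
\end{equation}

\subsection{Iteration}

Let $\theta\le1/\kappa$ be a small constant, chosen below. If $p\ge\theta N/2$, then Eq.~\eqref{eq:mom} follows from $|X_0^Ty|\le\|X_0\|$. Otherwise choose the integer $h\ge1$ with $\theta N/2<2^h\le\theta N$. Define disjoint sets
\[
S_k=\{b_j:2^{h-k}\le j<2^{h-k+1}\},\quad k=1,\dots,h,\qquad S_{h+1}=\{0\}.
\]
Equation~\eqref{eq:embed} gives $\|\Delta_{b_j}\|\le\kappa^3j/N$. Since $|S_k|=2^{h-k}$, every matrix $G$ associated with $S_k$ has $\|G\|\le2\kappa^3$.

Apply Eq.~\eqref{eq:step} to $y$ with the set $S_1$, then to each resulting vector with $S_2$, and so on. After $k$ steps there are $d^k$ vectors, each of the form
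\[
Y^{(k)}=X_{S_k}G_kX_{S_k}^T\cdots X_{S_1}G_1X_{S_1}^T\,y .
\]
Apart from $y$, such a vector involves only $S_1,\dots,S_k$, so the next step is allowed. For $0\le k\le h$,
\[
|X_{S_{k+1}}^TY^{(k)}|\le(2\kappa^3)^k\,\|X_{S_1}\|\prod_{j=1}^k\|X_{S_{j+1}}^TX_{S_j}\| .
\]
The Gaussian bound gives $[X_{S_j}]_{6p}\le C$. Now condition on $X_{S_j}$, whose range has dimension at most $d\theta N$, and restrict $X_{S_{j+1}}^T$ to that range. The same bound gives $[X_{S_{j+1}}^TX_{S_j}]_{6p}\le C\sqrt\theta$, with $C$ independent of $\theta$.

The factors with odd $j$ are independent of one another, as are those with even $j$. H\"older's inequality for these two groups and $\|X_{S_1}\|$ yields
\[
[X_{S_{k+1}}^TY^{(k)}]_{2p}\le C(C_1\sqrt\theta)^k .
\]
Choose $\theta$ so that $dC_1\sqrt\theta\le1/2$. The $h$ steps then give
\[
[y\cdot X_0e_\sigma]_{2p}\le C\sum_{k=0}^{h-1}2^{-k}\sqrt{\frac{2p}{2^{h-k-1}}}+C2^{-h}\le C'\sqrt{p/N}.
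\]
Summing over $\sigma$ proves Eq.~\eqref{eq:mom} and Theorem~\ref{thm:cont}.

\subsection{Proof of Corollary~\ref{cor}}

For each $a$, list the indices on the longer side of $a$ in order of distance. This shows that all modes are $\kappa$-embedded with a common $\kappa$. By Markov's inequality, $cN|X_a^Ty_j|^2>3\log(Nj)$ has probability at most $2(Nj)^{-3}$. Summing over $a$ and $j$ proves (a).

For (b), the matrices with columns $\ell_a$ and $r_a$ have norm at most $C$, except with probability $\mathcal O(e^{-cN})$. On this event, Eq.~\eqref{eq:dyn} gives $|x(t)|+|\dot x(t)|\le C\sqrt N$ for all $t$. Each normalized overlap is therefore $C$-Lipschitz in time. Apply (a) to the directions of $\phi(x)$ and of $x$ at the times $(j-1)/\sqrt N$, and interpolate.

\section{Chains of distinct modes}
\label{app:chain}

Let $Z_0,\dots,Z_M$ be independent $N\times2$ matrices with i.i.d.\ $\mathcal N(0,1/N)$ entries, and let $Z=(Z_1,\dots,Z_M)$. Every moment of $\|Z\|$ is bounded in $N$. For a $2\times2$ matrix $G$, define the centered matrix
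\[
A_b(G)=Z_bGZ_b^T-\frac{\tr G}{N}\,\mathbb I .
\]
A \emph{chain} of fixed length $k$ is a matrix
\[
P=\sum_{b_1,\dots,b_k\ge1\text{ distinct}}A_{b_1}(G^1_{b_1})\cdots A_{b_k}(G^k_{b_k}),
\]
where the $G_b^j$ are deterministic and bounded uniformly in $b$ and $N$. The chain of length zero is $\mathbb I$. We write $P^{(b)}$ for the same sum with mode $b$ omitted.

\subsection{Two estimates}

The first estimate is
\begin{equation}
\|P\|,\ \|P^{(b)}\|\le C_k(1+\|Z\|^2)^k .
\label{eq:norm}
\end{equation}
To prove it, give the modes independent uniform colors in $\{1,\dots,k\}$, as in color coding~\cite{ayz}. Then $P$ equals $k^k$ times the average, over colorings, of the ordered product $\prod_j\sum_{b\text{ of color }j}A_b(G_b^j)$. Each factor has norm at most $C(1+\|Z\|^2)$. The argument also applies if some factors are not centered. For bounded vectors $u_b,u_b'\in\mathbb R^2$, we have $\sum_b|y\cdot Z_bu_b|\le C\sqrt M\|Z\|$ whenever $|y|\le1$. It follows that
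\begin{equation}
\frac1N\sum_b\E\big|(y\cdot Z_bu_b)(y^TP^{(b)}Z_bu'_b)\big|=\mathcal O(N^{-1/2}).
\label{eq:err}
\end{equation}

The second estimate concerns chains $P$ and $\tilde P$ of lengths $k$ and $\tilde k$:
\begin{equation}
\frac1N\E\tr(P^T\tilde P)=\delta_{k\tilde k}\prod_{j=1}^k\frac1N\sum_b\tr\big[G_b^j(\tilde G_b^{j})^T\big]+\mathcal O(1/N).
\label{eq:orth}
\end{equation}
Because the factors are centered, a term vanishes unless both chains use the same set of modes. Each shared mode contributes
\[
\E\,A_b(G)_{ij}A_b(\tilde G)_{i'j'}=N^{-2}\big[\tr(G\tilde G^T)\,\delta_{ii'}\delta_{jj'}+\tr(G\tilde G)\,\delta_{ij'}\delta_{ji'}\big].
\]
The trace is a sum over two $k$-step walks on the neurons with common endpoints. The deltas identify each step of the second walk with a step of the first, so at most $k+1$ neuron indices are free. Equality requires the first walk to be a simple path, which the second must then follow in the same order and direction. This case gives the product in Eq.~\eqref{eq:orth}, up to $\mathcal O(1/N)$ from dropping distinctness. Each of the finitely many other cases contributes $\mathcal O(N^{-1}M^kN^{-2k}N^k)=\mathcal O(1/N)$.

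\subsection{From an identity to a bound}

\begin{lemma}\label{lem:chain}
Let $z_\sigma$, $\sigma\in\mathcal I$, be one or both columns of $Z_0$. Let $|y|\le1$, fix $\sigma_0\in\mathcal I$, and set $m=y\cdot z_{\sigma_0}$. Let $G_b^{\sigma\tau}$ and $\beta_b^\sigma$ be deterministic and bounded, with
\[
\frac1N\sum_b\beta_b^\sigma\to\beta_\sigma,\qquad
\frac1N\sum_b\tr\big[G_b^{\sigma\tau}(G_b^{\sigma\tau'})^T\big]\to\delta_{\tau\tau'}B_{\sigma\tau}.
\]
Suppose that, for every chain $P$ and every $\sigma\in\mathcal I$,
\begin{equation}
\sum_{b}\sum_{\tau\in\mathcal I}\E\big[m\,y^TP^{(b)}A_b(G_b^{\sigma\tau})z_\tau\big]=\frac1N\sum_b\beta_b^\sigma\,\E\big[m\,y^TP^{(b)}z_\sigma\big]+o(1).
\label{eq:hyp}
\end{equation}
If a positive vector $q$ satisfies $(1-\beta_\sigma)^2+(Bq)_\sigma<q_\sigma$ for all $\sigma\in\mathcal I$, then $\limsup\E m^2\le q_{\sigma_0}$.
\end{lemma}

\begin{proof}
If $P$ has length $k$, then $\sum_b\beta_b^\sigma(P-P^{(b)})$ is a sum of $k$ chains. By Eq.~\eqref{eq:norm}, the right side of Eq.~\eqref{eq:hyp} is therefore $\beta_\sigma\E[m\,y^TPz_\sigma]+o(1)$.

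For a word $w=(\sigma_0,\dots,\sigma_k)$, write $|w|=k$. Let $P_w$ be the chain with $G_b^j=G_b^{\sigma_{j-1}\sigma_j}$, and put $f_w=P_wz_{\sigma_k}$. Equation~\eqref{eq:hyp} now reads
\[
\E[m\,y\cdot f_w]=(1-\beta_{\sigma_k})\E[m\,y\cdot f_w]+\sum_\tau\E[m\,y\cdot f_{w\tau}]+o(1).
\]
Start from $w=(\sigma_0)$ and iterate a fixed number $n$ of times. This gives
\[
\E m^2=\E[m\,y\cdot f]+o(1),\qquad f=\sum_{|w|<n}(1-\beta_{\sigma_{|w|}})f_w+\sum_{|w|=n}f_w .
\]
Cauchy--Schwarz then yields $\limsup\E m^2\le\limsup\E|f|^2$.

Chains are independent of $Z_0$, so Eq.~\eqref{eq:orth} evaluates $\E|f|^2$. Distinct words are asymptotically orthogonal: either their lengths differ, or the factor at the first position where they differ tends to zero. Writing $v_\sigma=(1-\beta_\sigma)^2$, we obtain
\[
\E|f|^2\to\Big(\sum_{k<n}B^kv+B^n\mathbf 1\Big)_{\sigma_0}.
\]
The matrix $B$ has nonnegative entries and $Bq<q$, so $B^n\to0$. Moreover, $v\le q-Bq$ gives $\sum_{k<n}B^kv\le q$. Let $n\to\infty$.
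\end{proof}

\section{Proof of the bound valid at any time}
\label{app:all}

Take $Z_a=(z_{a,+},z_{a,-})$ and $m=y\cdot z_{0,\sigma_0}$. Multiplying $q$ by a factor arbitrarily close to one, we may assume $q_\sigma+\Phi_\sigma(q)>1$. With $w_{a,\sigma}=\sqrt{s_{a,\sigma}}\,z_{a,\sigma}$,
\[
D_a\ell_ar_a^T=\tfrac12(w_{a,+}+w_{a,-})(w_{a,+}-w_{a,-})^T .
\]
For each $b$ and each sign $\pi$, consider the field
\[
\V w_{0,\sigma}=w_{b,\pi\sigma},\qquad\V w_{b,\pi\sigma}=-\pi w_{0,\sigma},\qquad\sigma=\pm .
\]
It has zero divergence, and substitution shows $\V J=0$. Suppressing the index $b$, put
\[
v_{\pi,\sigma}=\sqrt{s_{b,\pi\sigma}/s_{0,\sigma}},\qquad\gamma_{\pi,\sigma}=v_{\pi,\sigma}-\pi/v_{\pi,\sigma}.
\]
Then $\V z_{0,\sigma}=v_{\pi,\sigma}z_{b,\pi\sigma}$ and $\V z_{b,\pi\sigma}=-\pi z_{0,\sigma}/v_{\pi,\sigma}$. Consequently,
\[
\V H=N\sum_\tau\gamma_{\pi,\tau}\,z_{b,\pi\tau}\cdot z_{0,\tau},\qquad\Gamma_\pi=\sum_\tau q_\tau\gamma_{\pi,\tau}^2 .
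\]

For a chain $P$, the vector $Y=(P^{(b)})^Ty$ is invariant under this field. Apply Lemma~\ref{lem:ward} to $F=m\,(Y\cdot z_{b,\pi\sigma})$. Centering the term $\tau=\sigma$ and using $-\pi/v_{\pi,\sigma}-\gamma_{\pi,\sigma}=-v_{\pi,\sigma}$, we find
\begin{equation}
\sum_\tau\gamma_{\pi,\tau}\E\big[m\,Y^TA_b(e_{\pi\sigma}e_{\pi\tau}^T)z_{0,\tau}\big]
=-\frac{v_{\pi,\sigma}}N\E[m\,Y\cdot z_{0,\sigma}]
+\frac{v_{\pi,\sigma_0}}N\E\big[(y\cdot z_{b,\pi\sigma_0})(Y\cdot z_{b,\pi\sigma})\big].
\label{eq:w2}
\end{equation}

For $\eta>0$, let
\[
U_\sigma=\alpha\sum_\pi\avg{\frac{v_{\pi,\sigma}^2}{\Gamma_\pi+\eta}},\qquad c_\sigma=\frac1{1+U_\sigma}.
\]
As $\eta\downarrow0$, $U_\sigma$ increases to $\Phi_\sigma/q_\sigma$. We can therefore fix $\eta$ with $c_\sigma<q_\sigma$ for both signs. Multiply Eq.~\eqref{eq:w2} by $-c_\sigma v_{\pi,\sigma}/(\Gamma_\pi+\eta)$ and sum over $\pi$ and $b$. The last term is negligible by Eq.~\eqref{eq:err}. We obtain Eq.~\eqref{eq:hyp} with
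\[
G_b^{\sigma\tau}=-c_\sigma\sum_\pi\frac{v_{\pi,\sigma}\gamma_{\pi,\tau}}{\Gamma_\pi+\eta}\,e_{\pi\sigma}e_{\pi\tau}^T,\qquad\beta_\sigma=c_\sigma U_\sigma=1-c_\sigma .
\]
The matrices $G_b^{\sigma+}$ and $G_b^{\sigma-}$ have disjoint supports, which gives the required orthogonality. Finally,
\[
(1-\beta_\sigma)^2+(Bq)_\sigma=c_\sigma^2+c_\sigma^2\,\alpha\sum_\pi\avg{\frac{v_{\pi,\sigma}^2\Gamma_\pi}{(\Gamma_\pi+\eta)^2}}\le c_\sigma^2(1+U_\sigma)=c_\sigma<q_\sigma .
\]
Lemma~\ref{lem:chain} proves Theorem~\ref{thm:all}.

\section{Proof of the bound for noisy dynamics}
\label{app:dyn}

Write $h_a=D_ar_a=\lambda_a\ell_a+\mu_an_a$, where $\mu_a=D_a\sqrt{1-\rho_a^2}$. Then $J=\sum_a\ell_ah_a^T$, and $Z_a=(\ell_a,n_a)$ has i.i.d.\ $\mathcal N(0,1/N)$ entries. Set $m=y\cdot\ell_0$.

\subsection{The trajectory reveals little about $n_0$}

Let $\mathcal G$ be generated by the background modes, $\ell_0$, $\xi$, and the trajectory on $[0,T]$. The vector $n_0$ enters the drift only through $\mu_0\ell_0(n_0\cdot\phi)$, and $\phi$ is bounded. By Girsanov's theorem, the log-likelihood of the trajectory is a quadratic function of $n_0$ with Hessian $-\Sigma$, where
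\[
\Sigma=\frac{\mu_0^2|\ell_0|^2}{\nu^2}\int_0^T\phi(x)\phi(x)^T\,dt .
\]
Given $\mathcal G$, the vector $n_0$ is thus Gaussian. Its covariance $(N\mathbb I+\Sigma)^{-1}$ lies between $\mathbb I/N-\Sigma/N^2$ and $\mathbb I/N$. Its mean $\hat n$ satisfies
\begin{equation}
\E|\hat n|^2=1-\E\tr(N\mathbb I+\Sigma)^{-1}\le\frac{\E\tr\Sigma}{N^2}\le\frac{\mu_0^2T}{\nu^2N}\to0 .
\label{eq:nhat}
\end{equation}
Hence $\E(y\cdot n_0)^2\le\E|\hat n|^2+1/N\to0$, which is the second claim of Theorem~\ref{thm:dyn}(a).

\subsection{The Ward identity}

For each $b$, set $\psi_b=D_b^2+(\lambda_0-\lambda_b)\lambda_b$ and define
\[
\V\ell_0=-D_b^2\ell_b,\quad\V h_b=D_b^2h_0,\quad\V h_0=-\psi_bh_b,\quad\V\ell_b=\psi_b\ell_0,\quad\V\xi=\varepsilon D_b^2\ell_b .
\]
This field has zero divergence and preserves both $J$ and $\xi+\varepsilon\ell_0$. It therefore preserves $y$, which is a measurable function of these and of $W$. Since $D_b^2\lambda_0-\lambda_b\psi_b=(\lambda_0-\lambda_b)\mu_b^2$,
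\[
\V n_b=(\lambda_0-\lambda_b)\mu_b\ell_0+\frac{D_b^2\mu_0}{\mu_b}n_0,\qquad
\V n_0=\frac{\lambda_0D_b^2\ell_b-\psi_bh_b}{\mu_0}.
\]
It follows that, for some bounded deterministic $u_b\in\mathbb R^2$,
\[
\V H=N\big[(\lambda_0-\lambda_b)\,h_b\cdot\ell_0+(Z_bu_b)\cdot n_0+\varepsilon D_b^2\,\ell_b\cdot\xi\big].
\]
Let $Y=(P^{(b)})^Ty$ for a chain $P$. Lemma~\ref{lem:ward} with $F=m\,(Y\cdot\ell_b)$ gives
\begin{align}
(\lambda_0-\lambda_b)\,\E\Big[m\,Y^T\Big(\ell_bh_b^T-\frac{\lambda_b}N\mathbb I\Big)\ell_0\Big]
={}&\frac{D_b^2}N\E[m\,Y\cdot\ell_0]-\frac{D_b^2}N\E[(y\cdot\ell_b)(Y\cdot\ell_b)]\nonumber\\
&-\E\big[m\,(Y\cdot\ell_b)\big((Z_bu_b)\cdot n_0+\varepsilon D_b^2\,\ell_b\cdot\xi\big)\big].
\label{eq:w3}
\end{align}
Sum this over $b$ with bounded deterministic weights. The second term on the right is negligible by Eq.~\eqref{eq:err}. The last line becomes $-\E[m\,y^TQn_0]-\varepsilon\E[m\,y^TQ'\xi]$, where $Q$ and $Q'$ are chains whose last factor is not centered. The vector $m\,Q^Ty$ is $\mathcal G$-measurable, so $n_0$ can be replaced by $\hat n$. Both terms then vanish in the limit, by Eqs.~\eqref{eq:norm} and~\eqref{eq:nhat} and $\varepsilon\to0$.

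\subsection{Choice of weights}

Fix $q>\max(1-K,0)$. Choose $\eta>0$ so that
\[
K_\eta=\alpha\avg{\frac{D^2}{(\lambda_0-\lambda)^2+\eta}}
\]
satisfies $K_\eta+q>1$. Use the weights $c/[(\lambda_0-\lambda_b)^2+\eta]$ with $c=1/(K_\eta+q)$. Equation~\eqref{eq:w3} then gives Eq.~\eqref{eq:hyp} for the single column $\ell_0$, with
\[
G_b=\frac{c\,(\lambda_0-\lambda_b)}{(\lambda_0-\lambda_b)^2+\eta}\begin{pmatrix}\lambda_b&\mu_b\\0&0\end{pmatrix},\qquad\beta=cK_\eta,\qquad B\le c^2K_\eta .
\]
Therefore $(1-\beta)^2+Bq\le q/(K_\eta+q)<q$. Lemma~\ref{lem:chain} gives $\limsup\E m^2\le q$, which proves Theorem~\ref{thm:dyn}(a).

\section{Attaining the bound}
\label{app:attain}

Fix $\varepsilon>0$. We first study the linear evolution $v(t)=e^{tJ}(\xi+\varepsilon\ell_0)$. Limits in $N$ hold in probability, and dot products of complex vectors are bilinear.

\subsection{Resolvents at large argument}

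Let $J_1=\sum_{b\ge1}\ell_bh_b^T$ and $R(z)=(z-J_1)^{-1}$, and let $R_b$ be the same resolvent with mode $b$ removed. With probability tending to one, all the mode vectors and coupling matrices involved have norm at most a fixed constant. Take $|z|,|z'|\ge L$, with $L$ a sufficiently large constant. Define
\[
g=\frac1N\tr R(z),\qquad g'=\frac1N\tr R(z'),\qquad f=\frac1N\tr[R(z)^TR(z')].
\]
Removing one mode changes these by $\mathcal O(1/N)$. By the Hanson--Wright inequality~\cite{ver}, the quadratic forms of $R_b(z)$ and $R_b(z)^TR_b(z')$ in $\ell_b,h_b$ equal their conditional means up to $o(1)$, uniformly in $b$. The Sherman--Morrison formula thus gives
\[
R\ell_b=\frac{R_b\ell_b}{1-\lambda_bg}+o(1),\qquad Rh_b=R_bh_b+\frac{D_b^2g}{1-\lambda_bg}R_b\ell_b+o(1).
\]
Insert these into the identities $zg=1+N^{-1}\sum_bh_b\cdot R\ell_b$ and $z'f=g+N^{-1}\sum_b[R(z)h_b]\cdot[R(z')\ell_b]$. Up to $o(1)$,
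\[
zg=1+\alpha\avg{\frac{\lambda g}{1-\lambda g}},\qquad
z'f=g+\alpha f\avg{\frac{\lambda}{1-\lambda g'}+\frac{D^2g}{(1-\lambda g)(1-\lambda g')}}.
\]
After division by $z$, the first equation is a contraction on $|g|\le2/L$. Hence $g\to1/\omega$, where $\omega=\omega(z)$ is the unique solution with $|\omega|\ge L/2$ of
\[
z=\zeta(\omega):=\omega+\alpha\avg{\lambda}+\alpha\avg{\frac{\lambda^2}{\omega-\lambda}} .
\]
With $\omega'=\omega(z')$, the second equation gives
\[
f\to\frac1{\omega\omega'[1-K(\omega,\omega')]},\qquad K(\omega,\omega')=\alpha\avg{\frac{D^2}{(\omega-\lambda)(\omega'-\lambda)}} .
\]
One more use of Sherman--Morrison, for mode $0$, shows that
\[
u(z):=(z-J)^{-1}(\xi+\varepsilon\ell_0)=R\xi+\frac{\varepsilon\omega}{\omega-\lambda_0}R\ell_0+o(1).
\]
Since $\xi$, $\ell_0$, and $J_1$ are independent,
\begin{equation}
\ell_0\cdot u(z)\to\frac{\varepsilon}{\omega-\lambda_0},\qquad
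u(z)\cdot u(z')\to\frac{1}{1-K(\omega,\omega')}\Big[\frac1{\omega\omega'}+\frac{\varepsilon^2}{(\omega-\lambda_0)(\omega'-\lambda_0)}\Big].
\label{eq:lap}
\end{equation}
We have $v(t)=(2\pi i)^{-1}\oint_{|z|=L}e^{tz}u(z)\,dz$, with a uniformly bounded integrand at fixed $t$. The limits of $\ell_0\cdot v(t)$ and $|v(t)|^2$ are therefore the corresponding contour integrals of Eq.~\eqref{eq:lap}.

\subsection{Long times}

Choose $\omega_1\in(\lambda_{\max},\lambda_0)$ with $K(\omega_1,\omega_1)<1$. On the half-plane $\operatorname{Re}\omega\ge\omega_1$,
\begin{equation}
\alpha\avg{\frac{\lambda^2}{|\omega-\lambda|^2}}\le\alpha\avg{\frac{D^2}{|\omega-\lambda|^2}}\le K(\omega_1,\omega_1)<1 .
\label{eq:contr}
\end{equation}
In particular $\zeta'>0$ on $[\omega_1,\infty)$, so $z_0:=\zeta(\lambda_0)>\zeta(\omega_1)$.

For $\operatorname{Re}z>\zeta(\omega_1)$, the map $\omega\mapsto z-\alpha\langle\lambda\rangle-\alpha\langle\lambda^2/(\omega-\lambda)\rangle$ sends this half-plane into itself. It is a contraction by Eq.~\eqref{eq:contr}. Its fixed point is analytic in $z$ and lies within a bounded distance of $z$, so for large $L$ it continues $\omega(z)$. On the enlarged domain $\omega\ne0$, and $|K(\omega,\omega')|<1$ by Cauchy--Schwarz. The only singularity of Eq.~\eqref{eq:lap} there is a simple pole at $z_0$, in each variable.

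Fix $z_1\in(\zeta(\omega_1),z_0)$ and move the contours into $\operatorname{Re}z\le z_1$. The residues give, as $t\to\infty$,
\[
\lim_N\ell_0\cdot v(t)=\frac{\varepsilon e^{tz_0}}{\zeta'(\lambda_0)}+\mathcal O(e^{tz_1}),\qquad
\lim_N|v(t)|^2=\frac{\varepsilon^2e^{2tz_0}}{\zeta'(\lambda_0)^2(1-K)}+\mathcal O(e^{t(z_0+z_1)}).
\]
Thus $(\ell_0\cdot v)^2/|v|^2\to1-K$ as $N\to\infty$ and then $t\to\infty$.

\subsection{The nonlinear network}

Fix a large $T$ and let $\bar x(t)=\chi\sqrt N\,e^{-t}v(t)$. The law of $v(t)$ is invariant under rotations of neuron space. On the rotation-invariant event that $\|J\|$, $|\xi|$, and $|\ell_0|$ are bounded, $\sum_iv_i(t)^4$ therefore has expectation $\mathcal O(1/N)$ for $t\le T$. Since $|\phi(x)-x|\le Cx^2$, we get $\int_0^T|\phi(\bar x)-\bar x|\,dt=\mathcal O(\chi^2\sqrt N)$ in probability. Gr\"onwall's inequality then yields
\[
|x(T)-\bar x(T)|=\mathcal O\big((\chi^2+\nu)\sqrt N\big)
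\]
in probability, with constants independent of $\chi$, $\nu$, and $N$.

Set $\nu=\chi^2$. The directions of $x(T)$ and $v(T)$ then differ by $\mathcal O(\chi)$. Also, $(y\cdot\ell_0)^2\le|\ell_0|^2$ is uniformly integrable. So for each integer $j\ge1$, with $\varepsilon=1/j$, we can choose $T$, then $\chi$, and then an increasing $N_j$ such that
\[
\E(y\cdot\ell_0)^2\ge1-K-\frac1j,\qquad\frac{T}{\nu^2N}\le\frac1j\qquad\text{for all }N\ge N_j .
\]
Using these parameters for $N_j\le N<N_{j+1}$ satisfies Eq.~\eqref{eq:regime}. Together with part (a), this proves Theorem~\ref{thm:dyn}(b).

\end{document}
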